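\documentclass{amsart}
\usepackage{amsmath,amssymb,booktabs}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\DeclareMathOperator{\Diag}{Diag}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\sech}{sech}
\DeclareMathOperator{\csch}{csch}
\DeclareMathOperator{\artanh}{artanh}
\newcommand{\eps}{\varepsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}

\title[Joint Rounding for Winograd Convolution]{Removing the Exponential Factor from the Error of Mixed-Precision Winograd Convolution}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Winograd (Toom-Cook) convolution with $n$ real points needs only $n$ general multiplications, but the error bound of Barabasz, Anderson, Soodhalter and Gregg grows exponentially with $n$. We study the algorithm in the mixed precision used for deep neural networks, where multiplier operands have $t$ bits and everything else is held in a wide format. Let $\eps=2^{-t}$ and fix the kernel size. If the operands are rounded to nearest, the error is at least $1.79^n\eps$, up to a polynomial factor, for every choice of points. We go below this barrier by rounding the operands jointly. With one extra multiplication, the first-order error constant becomes polynomial in $n$. With none, the base falls to $\exp(7\zeta(3)/4\pi^2)\approx1.2376$, which is optimal for the form of the algorithm that we use. For kernels of size three and integer operands, we determine the best error at a given number of multiplications, up to polynomial factors, over all methods with a linear output transform. The exponential loss disappears at about $1+1.568/\sqrt t$ multiplications per output.
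\end{abstract}

\maketitle

\section{Motivation}

Convolution with small kernels dominates the running time of many deep neural networks (DNNs). Winograd's algorithms \cite{Win,LG} compute a block of such a convolution as
\begin{equation}\label{eq:alg}
s=A^T(Gh\odot B^Tx),
\end{equation}
where $h$ is the kernel, $x$ is the input and $\odot$ is the Hadamard product. A DNN layer reuses each transformed vector many times, so the cost that matters is the number of \emph{general multiplications} in the Hadamard product. For a kernel of size $n_h$ and a block of size $m$, the Toom-Cook algorithm needs $n=m+n_h-1$ of them. Large blocks therefore approach one multiplication per output.

The obstacle to large blocks is accuracy. The main theorem of Barabasz et al.\ \cite{BASG} states that, with unit roundoff $\eps$,
\begin{equation}\label{eq:old}
\|\hat s-s\|_1\le\|A^T\|_1\|G\|_F\|B^T\|_F\|h\|_2\|x\|_2
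\bigl(\alpha^{(n)}+\beta^{(n)}+\gamma^{(n_h)}+1\bigr)\eps+O(\eps^2),
\end{equation}
where the terms in parentheses count rounding errors. For real points the product of the three matrix norms is exponential in $n$. The same paper proposes computing the transforms in higher precision, and DNN accelerators also accumulate products in a wide format. These measures do not stop the growth, because the operands $Gh$ and $B^Tx$ must still be rounded to fit the multiplier. Better points do not stop it either (Proposition~\ref{prop:nearest}).

In this paper we keep the algorithm \eqref{eq:alg} and change the way its operands are rounded. The new work is done once per transformed vector, so it is amortized in the same way as the transforms. Our contributions are as follows.
\begin{itemize}
\item We show that one spare point moves the product of the matrix norms out of the first-order term. The first-order constant becomes $O(n)$ for kernels of size three (Theorem~\ref{thm:spare}).
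\item With exactly $n$ multiplications we reduce the growth from $1.79^n$ to $e^{\kappa n}\approx1.2376^n$, where
\[
\kappa=\frac{7\zeta(3)}{4\pi^2}=0.2131\ldots,
\]
and we prove a matching lower bound (Theorem~\ref{thm:min}).
\item For kernels of size three we find the trade-off between multiplications and error. The lower bound allows arbitrary nonlinear preprocessing of the kernel and of the input (Theorem~\ref{thm:trade}).
\item We extend the first two error bounds to two dimensions and multiple channels.
\end{itemize}

\section{Toom-Cook Algorithm in Mixed Precision}

Throughout, $2\le n_h\le m$ and $n=m+n_h-1$. Unmarked norms are Euclidean or spectral, and logarithms are natural. The letter $C$ denotes an absolute constant that may change between occurrences. For a family of vectors, $\vol$ is the square root of the Gram determinant. For a matrix it is the product of the singular values. The \emph{height} of a reduced fraction $a/b$ is $\max(|a|,|b|)$.

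\subsection{Linear transforms}
Put $\langle p\rangle=\max(1,|p|)$. Given distinct real points $p_i$, let $V_j$ be the Vandermonde matrix with rows
\[
(1,p_i,\dots,p_i^{j-1})/\langle p_i\rangle^{j-1}.
\]
Each row has largest entry of modulus $1$. The lower bounds below also allow the point $\infty$, whose row is $(0,\dots,0,1)$. The algorithm has two forms.

The \emph{product form} takes $x\in\R^m$ and returns the coefficients of the polynomial product,
\[
h*x=V_n^{-1}(V_{n_h}h\odot V_mx).
\]
The results for consecutive blocks are overlapped and added.

The \emph{correlation form}, used in \cite{BASG}, takes $x\in\R^n$ and returns the $m$ values $s_q=\sum_jh_jx_{q+j}$. Expanding the sums shows that, for any number of points,
\begin{equation}\label{eq:corr}
s=V_m^T(V_{n_h}h\odot y)\qquad\text{whenever } V_n^Ty=x.
\end{equation}

With $n$ points, both forms cost $n/m$ multiplications per output. Diagonal scalings may be moved between the three matrices. For rational points of heights $H_i\le H$ we take
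\[
G=SV_{n_h},\qquad S=\Diag(H_i^{\,n_h-1}).
\]
Then $G$ has integer entries of modulus at most $H^{n_h-1}$.

\subsection{Rounding rules}
Let $F$ be the binary floating point numbers with $t\ge2$ significant bits and no overflow or underflow, and let $\eps=2^{-t}$. A \emph{rounding rule} is a pair of maps $h\mapsto\hat u$ and $x\mapsto\hat v$ whose values are vectors over $F$. The computed result and its worst-case error are
\[
\hat s=A^T(\hat u\odot\hat v),\qquad E=\sup_{h,x\ne0}\frac{\|\hat s-s\|}{\|h\|\,\|x\|}.
\]
We treat the wide arithmetic, which comprises the transforms, the products and their sums, as exact. Carrying it out with unit roundoff $\eps^2$ adds a term $O(\eps^2)$ whose constant depends on the algorithm, as in \eqref{eq:old}. Wide products are essential to our method. We claim no improvement when each product is rounded back to $t$ bits.

If $\omega$ is a power of two, every integer multiple of $\omega$ of modulus at most $2^t\omega$ lies in $F$. All our operands have this form, so our rules also suit integer multipliers.

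\subsection{Rounding to nearest}
We first record the barrier for the usual rule. It follows from Beckermann's theorem \cite{Beck} that a real positive definite Hankel matrix of order $n\ge3$ has condition number at least $\gamma^{2(n-1)}/(16n)$. Here $\gamma=\exp(2\cdot\mathrm{Catalan}/\pi)=1.7916\ldots$.

\begin{proposition}\label{prop:nearest}
If $Gh$ and $B^Tx$ are rounded entrywise to nearest, then $E\ge\gamma^{n-1}\eps/(8n^2)$ for both forms, any $n$ points and any scaling.
\end{proposition}

\begin{proof}
Let $a_i,g_i,b_i$ be the $i$th rows of $A,G,B^T$. Take $h=g_i/\|g_i\|^2$, so that $\hat u_i=1$. The operand $\hat v_i$ jumps by $2\eps$ across the hyperplane $b_i\cdot x=1+\eps$. No two rows of $B^T$ are proportional, so the other operands are locally constant at almost every point of this hyperplane. At such a point $\hat s$ jumps by $2\eps a_i$, while $s$ is continuous. Taking $\|x\|$ close to $(1+\eps)/\|b_i\|$ gives
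\[
E\ge\tfrac12\eps\|a_i\|\|g_i\|\|b_i\|.
\]
The product of the three norms is independent of scaling and is at least the norm of column $i$ of $V_n^{-1}$. For some $i$ it is therefore at least $\|V_n^{-1}\|/\sqrt n$. Now use $\|V_n\|\le n$ and apply Beckermann's theorem to $V_n^TV_n$.
\end{proof}

\subsection{Rounding the kernel}
We round the kernel before transforming it, as is usual in integer implementations \cite{MB,LM}.

\begin{lemma}\label{lem:kernel}
Let $G$ have integer entries of modulus at most $g$. There is a map $h\mapsto\hat u$ such that, for every $\hat v$,
\[
\|\hat s-s\|\le2n_h^{3/2}g\,\eps\|h\|\|x\|+\|A^T\Diag(\hat v-B^Tx)G\|\,\|h\|.
\]
\end{lemma}

\begin{proof}
Let $\omega'$ be the least power of two with $\omega'\ge g\eps\|h\|_1$. Truncate the entries of $h$ towards zero to multiples of $\omega'$, giving $\hat h$. Then $\hat u=G\hat h$ has entries in $F$. The error is the convolution of $\hat h-h$ with $x$, plus $A^T\Diag(\hat v-B^Tx)G\hat h$. Finally, $\|\hat h-h\|_1\le n_h\omega'\le2n_h^{3/2}g\eps\|h\|$ and $\|\hat h\|\le\|h\|$.
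\end{proof}

\section{Error with One Spare Point}

With $n+1$ points, the vector $y$ in \eqref{eq:corr} can move along a line without changing the result. We scale the operands so that successive digits of the position on this line control successive operands.

\begin{theorem}\label{thm:spare}
For any $n+1$ distinct rational points of height at most $H$ and any $t$, the correlation form has a scaling and an explicit rounding rule with
\[
E\le2n_h^{3/2}H^{n_h-1}\eps+16\,\Gamma\,\eps^{1+1/n},\qquad \Gamma=\|A^T\|\|G\|\|B^T\|.
\]
The number $\Gamma$ is bounded independently of $t$. The rule adds $O(n)$ operations to the input transform.
\end{theorem}

\begin{proof}
Call the points $p_0,\dots,p_n$. Any $n$ rows of $V_n$ are independent, so $\ker V_n^T$ is spanned by a vector $\lambda$ with no zero entry. Let $y$ be the solution of $V_n^Ty=x$ with $y_0=0$. Put
\[
b=2^{\lfloor(t-2)/n\rfloor},\qquad c_0=1,\qquad c_i=1+b^{-i}\quad(1\le i\le n),
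\]
and define
\[
(B^Tx)_i=c_iy_i/\lambda_i,\qquad A^T=V_m^T\Diag(\lambda_i/c_i)S^{-1}.
\]
By \eqref{eq:corr} these matrices compute $s$, and $A^T\Diag(c)G=0$. Since $1\le c_i\le2$, their norms are bounded independently of $t$.

Let $v=B^Tx$, and let $\omega$ be the least power of two with $\|v\|_\infty\le2^{t-2}\omega$. Start from $\xi_0=0$. For $i=1,\dots,n$ choose $d_i\in\{0,\dots,b-1\}$ so that
\[
v_i/\omega+\xi_{i-1}b^{-i}+d_i/b
\]
is within $1/(2b)$ of an integer, and set $\xi_i=\xi_{i-1}+d_ib^{i-1}$. The integer $\xi=\xi_n$ satisfies $\xi c_i\equiv\xi_{i-1}b^{-i}+d_i/b\pmod 1$ for $i\ge1$, and $v_0=0$. Let $\hat v$ be the point of $\omega\Z^{n+1}$ nearest to $v+\omega\xi c$. Then
\[
\hat v=v+\omega\xi c+e,\qquad\|e\|_\infty\le\omega/(2b).
\]
As $0\le\xi<b^n\le2^{t-2}$, we have $\|\hat v\|_\infty\le2^t\omega$, so the operands lie in $F$. Also $\omega\le8\eps\|B^T\|\|x\|$ and $b\ge\eps^{-1/n}/4$. Hence
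\[
\|A^T\Diag(\hat v-v)G\|=\|A^T\Diag(e)G\|\le16\,\Gamma\eps^{1+1/n}\|x\|,
\]
and Lemma~\ref{lem:kernel} completes the proof.
\end{proof}

There are $\Theta(H^2)$ rationals of height at most $H$, so we may take $H=O(\sqrt n)$. For $n_h=3$ the first-order constant is then $O(n)$.

The second term is small only when $t$ is large enough. For example, take $p_i=2i/n-1$ and $\lambda_i=\prod_{j\ne i}(p_i-p_j)^{-1}$. Then $|\lambda_i|\le n^n/n!\le e^n$. For $i\ge1$, row $i$ of $B^T$ holds the coefficients of the polynomial $c_i(p_i-p_0)\prod_{j\ne0,i}(z-p_j)$. Thus $\Gamma\le n^{Cn_h}(2e)^n$, and the whole error is at most $n^{Cn_h}\eps$ once $t\ge3n^2$. Section~\ref{sec:trade} shows that the order $n^2$ is needed.

\section{Error with the Minimum Number of Points}

Without a spare point, every change of the operands changes the result. However, some long integer vectors change it much less than the coordinate vectors do. We round along a basis of such vectors. The following proposition is proved in Section~\ref{sec:points}.

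\begin{proposition}\label{prop:basis}
Let $K=n^{Cn_h}e^{\kappa n}$. There is a product-form algorithm with $n$ rational points in which $G$ has integer entries of modulus at most $n^{Cn_h}$ and $B^T$ has entries of modulus at most $2$, together with a nonsingular integer matrix $T$ of order $n$ whose columns satisfy
\[
\|T_l\|_\infty\le K,\qquad\|A^T\Diag(T_l)G\|\le K.
\]
\end{proposition}

Write $\lfloor\cdot\rceil$ for entrywise rounding to the nearest integer. Babai's rounding \cite{Babai} with respect to $T$ is
\[
\mathrm{rd}_\omega(v)=\omega T\lfloor T^{-1}v/\omega\rceil\in\omega\Z^n.
\]
The residual $e=\mathrm{rd}_\omega(v)-v$ is a combination of the $T_l$ with coefficients of modulus at most $\omega/2$. Therefore, for every $v\in\R^n$,
\begin{equation}\label{eq:res}
\|e\|_\infty\le nK\omega,\qquad\|A^T\Diag(e)G\|\le nK\omega.
\end{equation}

\begin{theorem}\label{thm:min}
(a) For every $t$, the algorithm of Proposition~\ref{prop:basis} has a rounding rule with
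\[
E\le n^{Cn_h}e^{\kappa n}\eps.
\]
The rule adds $O(n^2)$ operations to the input transform.

(b) Fix $n_h$. Every product-form algorithm with $n$ points satisfies
\[
E\ge\min\{n^{-C},\,e^{(\kappa-o(1))n}\eps\}
\]
as $n\to\infty$, uniformly in the points, the scaling, the rounding rule and $t$.
\end{theorem}

\begin{proof}[Proof of (a)]
If $8n^{3/2}K\eps>1$, the zero output already satisfies the bound, since its error is at most $\sqrt{n_h}$. Otherwise let $\omega$ be the least power of two with $\omega\ge4\sqrt n\,\eps\|x\|$, and put $\hat v=\mathrm{rd}_\omega(B^Tx)$. By \eqref{eq:res},
\[
\|\hat v\|_\infty\le(2\sqrt n+1)\|x\|\le2^t\omega.
\]
So the operands lie in $F$, and the bound follows from \eqref{eq:res} and Lemma~\ref{lem:kernel}.
\end{proof}

Part (b) is proved in Appendix~\ref{app:min}.

\section{Selecting Points and Scalings}\label{sec:points}

Under rounding to nearest, the error is governed by the smallest singular value of a Vandermonde matrix. Under joint rounding it is governed by the volumes spanned by sets of rows. We first make this precise, and then select points for which all these volumes are large.

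\subsection{Scaling}
Write $Z_I$ for the principal submatrix of $Z$ on an index set $I$.

\begin{lemma}\label{lem:lattice}
Let $Z$ be real positive definite of order $n$, with $\det Z_I\ge\Delta^{-2|I|}$ for all $I$. There are a diagonal matrix $D$ with entries in $[1,2]$ and independent vectors $T_1,\dots,T_n\in\Z^n$ such that $\|Z^{-1/2}D^{-1}T_l\|\le8n^2\Delta$ for all $l$.
\end{lemma}

\begin{proof}
Choose the entries of $D$ independently and uniformly in $[1,2]$. Summed over the nonzero integers $k$, the densities of $kD_{ii}$ at a point $y\ne0$ total $\sum_{|y|/2\le k\le|y|}1/k\le2$. Put $r=1/(8n\Delta)$ and group integer vectors by their support. The expected number of nonzero $y\in D\Z^n$ with $y^TZy\le r^2$ is then at most
\[
\sum_{I\ne\emptyset}2^{|I|}(2r)^{|I|}(\det Z_I)^{-1/2}\le(1+4r\Delta)^n-1<1.
\]
So for some $D$ the lattice $Z^{1/2}D\Z^n$ has no nonzero vector of length at most $r$. Its dual is $Z^{-1/2}D^{-1}\Z^n$. Banaszczyk's transference theorem \cite{Ban} says that the first successive minimum of a lattice in $\R^n$, times the $n$th successive minimum of its dual, is at most $n$. The dual therefore has $n$ independent vectors of length at most $n/r$.
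\end{proof}

\subsection{Volumes}
For a set $I$ of points, let $V_m[I]$ consist of the corresponding rows, and put
\[
\Pi(I)=\prod_{\{p,p'\}\subseteq I}\frac{|p-p'|}{\langle p\rangle\langle p'\rangle}.
\]
Each factor is at most $2$.

\begin{lemma}\label{lem:vol}
If $|I|=j\le m$, then $\Pi(I)\le\vol V_m[I]\le2^{j(m-j)}\Pi(I)$.
\end{lemma}

\begin{proof}
By continuity we may assume that the points are finite. Let $f(z)=\prod_{p\in I}(z-p)$ and $\mathcal M=\prod_{p\in I}\langle p\rangle$. The polynomials
\[
1,\dots,z^{j-1},\ f,zf,\dots,z^{m-j-1}f
\]
form a basis of determinant $1$. The last $m-j$ span the kernel of evaluation on $I$. If their volume is $\nu$, the projections of the first $j$ onto the orthogonal complement have volume $1/\nu$. The Vandermonde determinant formula now gives $\vol V_m[I]=\Pi(I)\,\nu/\mathcal M^{m-j}$.

Each Gram--Schmidt vector of $f,zf,\dots$ is a monic multiple of $f$. By Landau's inequality its norm is at least its Mahler measure, and hence at least $\mathcal M$. Its norm is also at most $\|f\|\le2^j\mathcal M$.
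\end{proof}

\subsection{Point choice}
Fili and Petsche \cite[Theorem 1(b) and its proof]{FP} showed that
\[
d\mu(p)=\frac1{\pi^2p}\log\Bigl|\frac{p+1}{p-1}\Bigr|\,dp
\]
is a probability measure on $\R$, and that the kernel $k(p,p')=-\log\frac{|p-p'|}{\langle p\rangle\langle p'\rangle}$ satisfies
\begin{equation}\label{eq:pot}
\int k(p,p')\,d\mu(p')=2\kappa\qquad(p\in\R).
\end{equation}
We place our points according to $\mu$. Since Lemma~\ref{lem:lattice} involves every subset of the points, we must also show that no part of $\mu$ has more energy per unit mass than the whole. It will suffice to treat symmetric parts.

Put $p=\tan(\theta/2)$ with $\theta\in\R/2\pi\Z$. Then
\[
d\mu=\rho(\theta)\frac{d\theta}{2\pi},\qquad\rho(\theta)=\frac2\pi\,\frac{\artanh\sin\theta}{\sin\theta},
\]
and $k=-\log|2\sin\frac{\theta-\theta'}2|+f(\theta)+f(\theta')$ for a Lipschitz function $f$. Call a set \emph{symmetric} if it is invariant under $p\mapsto-p$ and $p\mapsto1/p$, that is, under $\theta\mapsto-\theta$ and $\theta\mapsto\pi-\theta$.

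\begin{lemma}\label{lem:balance}
If $\Omega$ is measurable and symmetric, then $\iint_{\Omega^2}k\,d\mu\,d\mu\le2\kappa\,\mu(\Omega)$.
\end{lemma}

\begin{proof}
Let $\alpha=\mu(\Omega)$ and $\chi=1_\Omega-\alpha$. Then $\int\chi\,d\mu=0$ and $\int\chi^2d\mu=\alpha(1-\alpha)$. By symmetry, the only Fourier coefficients of $\chi\rho$ that can be nonzero are $c_l=\int\chi\cos(2l\theta)\,d\mu$, at the frequencies $\pm2l$ with $l\ge1$. From \eqref{eq:pot} and the series $-\log|2\sin(\theta/2)|=\sum_{l\ge1}\cos(l\theta)/l$ we obtain
\[
\iint_{\Omega^2}k\,d\mu\,d\mu=2\kappa\alpha^2+\sum_{l\ge1}\frac{c_l^2}{2l}
=2\kappa\alpha^2+\frac{c_1^2}4+\frac12\sum_{l\ge1}\frac{c_l^2}{\max(l,2)}.
\]

We need three integrals. Norms of functions refer to $d\theta/2\pi$. On a quadrant, the substitution $\sin\theta=\tanh u$ gives $d\theta=\sech u\,du$ and $\rho=\frac2\pi u\coth u$. Integration by parts yields
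\begin{align*}
\int\sin^2\theta\,d\mu&=\frac4{\pi^2}\int_0^\infty\sech u\,du=\frac2\pi,\\
\int\sin^4\theta\,d\mu&=\frac4{\pi^2}\int_0^\infty\bigl(\sech u-\tfrac13\sech^3u\bigr)du=\frac5{3\pi},\\
\|\rho\|_3^3&=\frac8{\pi^4}\int_0^\infty u^3(\csch''u+\csch u)\,du
=\frac8{\pi^4}\Bigl(\frac{3\pi^2}2+\frac{\pi^4}8\Bigr)=1+\frac{12}{\pi^2}.
\end{align*}
By the Cauchy--Schwarz inequality, $c_1^2/4$ is at most $\alpha(1-\alpha)$ times the variance of $\sin^2\theta$ under $\mu$. This variance is $\frac5{3\pi}-\frac4{\pi^2}<0.126$.

The Hausdorff--Young and H\"older inequalities give
\[
\Bigl(2\sum_{l\ge1}|c_l|^3\Bigr)^{2/3}\le\|\chi\rho\|_{3/2}^2\le\|\chi\rho^{1/2}\|_2^2\,\|\rho^{1/2}\|_6^2=\alpha(1-\alpha)\|\rho\|_3.
\]
A second use of H\"older's inequality gives
\[
\frac12\sum_{l\ge1}\frac{c_l^2}{\max(l,2)}
\le\frac12\Bigl[\frac{\zeta(3)-7/8}4\Bigl(1+\frac{12}{\pi^2}\Bigr)\Bigr]^{1/3}\alpha(1-\alpha)\le0.284\,\alpha(1-\alpha).
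\]
The lemma follows because $0.126+0.284<0.426<2\kappa$.
\end{proof}

\begin{lemma}\label{lem:points}
There is a symmetric set of $n'=4\lceil n/4\rceil$ rational points of height at most $n^C$ in which every symmetric subset $I$ satisfies $\Pi(I)\ge(n^{-C}e^{-\kappa n})^{|I|}$.
\end{lemma}

\begin{proof}
Starting at $\theta=0$, divide the circle into $n'$ arcs $\Omega_i$ of equal $\mu$-measure. Since $\|\rho\|_3$ is finite, their lengths $\ell_i$ are at least $n^{-C}$. In the middle third of each arc of the first quadrant, choose $\theta_i$ so that $p_i=\tan(\theta_i/2)$ is rational of height at most $n^C$. Obtain the other points by symmetry.

Let $d_{ij}$ be the distance from $\theta_i$ to $\theta_j$ on the circle. Since $\sin(d_{ij}/2)\ge d_{ij}/\pi$ and $f$ is Lipschitz,
\[
k(\theta_i,\theta_j)\le k(\theta,\theta')+C(\ell_i+\ell_j)/d_{ij}\qquad(i\ne j,\ \theta\in\Omega_i,\ \theta'\in\Omega_j).
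\]
The distance from $\theta_i$ to any point of $\Omega_j$ lies between $\ell_i/3$ and $3d_{ij}$. Hence $\sum_{j\ne i}\ell_j/d_{ij}\le6\int_{\ell_i/3}^\pi du/u\le C\log n$.

Average the displayed inequality over $\Omega_i\times\Omega_j$ with respect to $\mu$, and sum over $i\ne j$ in $I$. Since $k\ge-\log2$, including the terms $i=j$ on the right costs at most $|I|\log2$. Lemma~\ref{lem:balance}, applied to $\bigcup_{i\in I}\Omega_i$, gives
\[
-2\log\Pi(I)\le2\kappa n'|I|+C|I|\log n.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:basis}]
The algorithm uses any $n$ of the $n'$ points of Lemma~\ref{lem:points}. They have modulus at most $n^C$ and gaps at least $n^{-C}$. By the Lagrange formula there is $\sigma=n^{-Cn}\le1$ with $\sigma\|V_n^{-1}\|\le1$.

First form $Z=V_mV_m^T+\sigma^2\mathrm{Id}$ on all $n'$ points. Let $I$ be symmetric, with $j$ elements. If $j\le m$, Lemma~\ref{lem:vol} gives $\det Z_I\ge\Pi(I)^2$. If $j>m$, take $I'\subset I$ of size $m$. The Schur complement of $Z_{I'}$ in $Z_I$ is at least $\sigma^2\mathrm{Id}$, so
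\[
\det Z_I\ge\sigma^{2(j-m)}\Pi(I')^2\ge(2^{-j}\sigma)^{2(j-m)}\Pi(I)^2.
\]
Here $j-m\le n_h+2$ and $j>n/2$. In both cases $\det Z_I\ge\Delta^{-2|I|}$ with $\Delta=n^{Cn_h}e^{\kappa n}$.

To pass to arbitrary subsets, put $\phi(I)=\log\det Z_I+2|I|\log\Delta$. The Hadamard--Fischer inequality says that
\[
\phi(I\cup I')+\phi(I\cap I')\le\phi(I)+\phi(I').
\]
So the union of all minimizers of $\phi$ is a minimizer. Replacing the points by their negatives or reciprocals only changes signs of rows and columns of $V_m$, or reverses its columns. It therefore preserves $\phi$. Thus this union is symmetric, and $\phi\ge0$ on all sets.

Now restrict to the $n$ chosen points and take $D$ and $T$ from Lemma~\ref{lem:lattice}. Set
\[
B^T=DV_m,\qquad G=SV_{n_h},\qquad A^T=V_n^{-1}S^{-1}D^{-1}.
\]
The vectors $x'=V_m^TZ^{-1}D^{-1}T_l$ and $y=\sigma Z^{-1}D^{-1}T_l$ satisfy
\[
D^{-1}T_l=V_mx'+\sigma y,\qquad\|x'\|^2+\|y\|^2\le(8n^2\Delta)^2.
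\]
This gives $\|T_l\|_\infty\le n^C\Delta$. It also gives
\[
A^T\Diag(T_l)Gh=h*x'+\sigma V_n^{-1}(V_{n_h}h\odot y),
\]
which has norm at most $\sqrt{n_h}\,\|h\|(\|x'\|+\|y\|)\le n^C\Delta\|h\|$.
\end{proof}

\section{Speed versus Accuracy}\label{sec:trade}

Extra multiplications can be spent on smaller blocks or on spare operands. We now find the best division for kernels of size three, and show that no other method with a linear output transform does substantially better. Consider the zero-padded convolution
\[
s_q=h_0x_{q-1}+h_1x_q+h_2x_{q+1}\quad(1\le q\le N),\qquad x_0=x_{N+1}=0.
\]
An \emph{integer scheme} with $R$ multiplications consists of a real matrix $A^T$ and two arbitrary maps $h\mapsto\hat u$ and $x\mapsto\hat v$ into $\Z^R\cap[-2^t,2^t]^R$. Its error is the supremum of $\|A^T(\hat u\odot\hat v)-s\|$ over $\|h\|,\|x\|\le1$. The scheme need not come from a bilinear identity. Our earlier rules give integer schemes if the units $\omega$ and $\omega'$ are fixed at their largest values on these balls.

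Let $E^*$ be the infimum of the error over schemes with $R\le(1+\delta)N$. Put $\tau=\log(1/\eps)$, $\delta_*=\sqrt{2\kappa/\tau}$ and
\[
\Lambda=\min_{0<\delta_1\le\delta}\Bigl(\frac{2\kappa}{\delta_1}-(\delta-\delta_1)\tau\Bigr)=
\begin{cases}2\kappa/\delta,&\delta\le\delta_*,\\(2\delta_*-\delta)\tau,&\delta\ge\delta_*.\end{cases}
\]

\begin{theorem}\label{thm:trade}
Let $N\ge2$ and $0<\delta\le1$.

(a) We have $E^*\ge N^{-C}\min\{1,e^\Lambda\eps\}$.

(b) If $\delta\le2\delta_*$ and $N\ge(9/\delta)^3$, then $E^*\le N^{C}\min\{1,e^\Lambda\eps\}$.
\end{theorem}

\begin{proof}[Proof of (b)]
The zero output has error at most $\sqrt3$, so we may assume that $e^\Lambda\eps\le N^{-C}$ for a large $C$. Put $\delta_1=\min(\delta,\delta_*)$ and $\delta_2=\delta-\delta_1\le\delta_1$. Split $x$ into blocks of size $m=\lceil2/\delta_1\rceil+4$. Apply the algorithm of Proposition~\ref{prop:basis} to each block and the reversed kernel, and add the results. Here $n=m+2\le9/\delta_1$ and $K\le N^Ce^{2\kappa/\delta_1}$. If $\delta_2=0$, the rule of Theorem~\ref{thm:min}(a) gives the required error.

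If $\delta_2>0$, put $L=\lceil1/\delta_2\rceil$, $b=2^{\lfloor(t-2)/L\rfloor}$ and $\omega=8\sqrt n\,\eps$. Since $1/L\ge\delta_2-\delta_2^2$ and $\delta_2^2\tau\le2\kappa$, we have $\log b\ge\delta_2\tau-C$. Hence $K/b\le N^Ce^\Lambda$, and by our assumption $nK/b\le2^{t-2}$.

Each group of at most $L$ blocks $x^{(1)},x^{(2)},\dots$ shares one spare vector $\xi\in\Z^n$. Start from $\xi^{(0)}=0$ and compute in turn
\begin{align*}
z^{(j)}&=\mathrm{rd}_{1/b}\bigl(B^Tx^{(j)}/\omega+b^{-j}\xi^{(j-1)}\bigr),\\
d^{(j)}&=b\bigl(\lceil z^{(j)}\rceil-z^{(j)}\bigr)\in\{0,\dots,b-1\}^n,\qquad
\xi^{(j)}=\xi^{(j-1)}+b^{j-1}d^{(j)}.
\end{align*}
Let $\xi$ be the last of these vectors, and put $\hat v^{(j)}=z^{(j)}+b^{-j}(\xi-\xi^{(j-1)})$. This is an integer vector, and
\[
\hat v^{(j)}-b^{-j}\xi=B^Tx^{(j)}/\omega+e^{(j)},
\]
where $e^{(j)}$ satisfies \eqref{eq:res} with $1/b$ in place of $\omega$. The entries of $\xi$, $B^Tx^{(j)}/\omega$ and $e^{(j)}$ have modulus at most $2^{t-2}$, so all operands are in range. For block $j$ we output
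\[
\omega A^T\bigl(\hat u\odot\hat v^{(j)}-b^{-j}\,\hat u\odot\xi\bigr),
\]
with $\hat u$ from Lemma~\ref{lem:kernel}. The total error is at most $N^C(1+K/b)\eps\le N^Ce^\Lambda\eps$, because $\Lambda\ge0$.

In both cases the number of multiplications is at most
\[
N(1+2/m)(1+\delta_2)+3n\le N(1+\delta-\delta_1^2/3)+27/\delta_1\le(1+\delta)N.
\]
Here we used $2/m\le\delta_1/(1+2\delta_1)$ and $N\ge81/\delta_1^3$.
\end{proof}

Part (a) is proved in Appendix~\ref{app:trade}.

For comparison, equal Toom-Cook blocks with rounding to nearest lose a factor of at least $e^{1.166/\delta}$, up to a polynomial in $1/\delta$, at every precision. By Theorem~\ref{thm:trade} the optimal factor is about $e^{0.426/\delta}$ up to $\delta_*$. Its logarithm then decreases linearly and vanishes at $2\delta_*\approx1.568/\sqrt t$. The algorithm of Theorem~\ref{thm:spare} has $\delta=3/N$. So part (a) shows that, for kernels of size three, an integer scheme with one spare multiplication needs $t=\Omega(n^2)$ to remove the exponential factor.

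\section{Two Dimensions and Multiple Channels}

The nested algorithm for an $n_h\times n_h$ kernel has the form \eqref{eq:alg} with Kronecker products as its matrices. The products of row norms in the proof of Proposition~\ref{prop:nearest} multiply, so rounding to nearest gives $E\ge n^{-C}\gamma^{2n}\eps$, where $\gamma^2\approx3.21$.

\begin{corollary}
In two dimensions there are algorithms and rounding rules with
\begin{align*}
E&\le n^{Cn_h}e^{2\kappa n}\eps&&\text{using $n^2$ multiplications},\\
E&\le2n_h^3H^{2n_h-2}\eps+16\,\Gamma_2\,\eps^{1+1/n}&&\text{using $n(n+1)$ multiplications}.
\end{align*}
The second bound holds for any rational points of height at most $H$, and $\Gamma_2$ is the product of the norms of the three nested matrices.
\end{corollary}

\begin{proof}
Lemma~\ref{lem:kernel} applies with $n_h^2$ in place of $n_h$. For the first bound, nest the algorithm of Proposition~\ref{prop:basis} with itself. Spectral norms and maximum norms multiply under Kronecker products, so $T\otimes T$ has the stated properties with $K^2$ in place of $K$. Repeat the proof of Theorem~\ref{thm:min}(a), now with $\omega\ge8n\eps\|x\|$.

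For the second bound, nest the algorithm of Theorem~\ref{thm:spare} with an ordinary correlation-form algorithm on $n$ of the points. Adding a multiple of $c$ to any one of the $n$ columns of the transformed input leaves the result unchanged. Round each column by the rule of Theorem~\ref{thm:spare}, using a common $\omega$. The same estimates apply.
\end{proof}

Since $e^{2\kappa}\approx1.53<\gamma$, joint rounding in two dimensions has slower error growth than rounding to nearest in one.

Our output transforms are linear and do not depend on the data. The products can therefore be summed over channels before the output transform, as in \cite{LG}. The resulting error is at most $E\sum_c\|h_c\|\|x_c\|$, where $c$ runs over the channels. The rounding of an input does not depend on the kernel, so it is shared by all kernels of a layer.

\section{Related work}

The bound \eqref{eq:old} is due to Barabasz et al.\ \cite{BASG}. Ju and Solomonik \cite{JS} and Dai and Lim \cite{DL} give bounds of the same kind for general bilinear algorithms. Alam et al.\ \cite{Alam} and Lohia \cite{Lohia} reduce the error by searching for better real points. Proposition~\ref{prop:nearest}, which rests on Beckermann's theorem, limits what such searches can achieve. Liu \cite{Liu} has recently characterized the precision that bilinear algorithms need when the products themselves are perturbed or quantized. That model is complementary to ours.

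Other methods change the algorithm. Complex points and higher-degree moduli \cite{MB,BG,SFC} improve accuracy, but need extra real multiplications for each non-real factor. Liu and Mattina \cite{LM} compute integer convolutions exactly in a residue number system, with two or three multiplications per point. Their output transform involves modular reduction, so it lies outside Theorem~\ref{thm:trade}.

Several of our tools come from quantization. Hiding rounding error in the kernel of a reconstruction map is the principle of noise shaping \cite{BPY,CG}. Our digit rule is close in spirit to the beta encoders of Chou and G\"unt\"urk \cite{CG}, and to packing short operands into one word. Rounding along a lattice basis is due to Babai \cite{Babai}. Integer changes of basis and determinant bounds on distortion appear in \cite{OE,OP}.

The measure $\mu$ and the constant $\kappa$ were found by Fili and Petsche \cite{FP} in work on heights of algebraic numbers. Appendix~\ref{app:trade} uses the principle that low displacement rank forces small singular values, for which see Beckermann and Townsend \cite{BT}, and the classical Takenaka--Malmquist construction. To our knowledge, the subset estimate of Lemma~\ref{lem:balance} and the error bounds of Theorems~\ref{thm:spare}--\ref{thm:trade} are new.

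\section{Conclusions}

When products are accumulated in a wide format, the exponential first-order error of Toom-Cook convolution can be avoided. One spare point makes the first-order constant polynomial. Without a spare point, joint rounding reduces the loss from at least $0.84$ bits to about $0.31$ bits per point. For kernels of size three, a combination of the two methods is optimal among integer schemes up to polynomial factors.

These results are asymptotic and concern short kernels. We have not optimized the polynomial factors or run experiments, so we make no claim about the block sizes in current use. The scaling in Proposition~\ref{prop:basis} comes from a probabilistic argument, and finding $T$ is a lattice problem to be solved once at design time. It remains open whether Theorem~\ref{thm:trade} holds for larger kernels with $(n_h-1)\kappa$ in place of $2\kappa$.

\appendix

\section{Lower bound for the minimum number of points}\label{app:min}

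Both lower bounds compare the number of operand vectors that an accurate method needs with the number that are available.

\begin{lemma}\label{lem:count}
Let $\mathcal V$ be a finite subset of $\prod_i\omega_i\Z$, where all $\omega_i\ge\omega>0$. Let $d$ be the dimension of its span and $\nu$ the largest volume of $d$ of its elements. Then $|\mathcal V|\le3^d\nu\,\omega^{-d}$.
\end{lemma}

\begin{proof}
Take $d$ elements of volume $\nu$ as a basis. By Cramer's rule, every element of $\mathcal V$ has coordinates in $[-1,1]$. The lattice generated by $\mathcal V$ has covolume $\nu_0\ge\omega^d$, by the Cauchy--Binet formula. It has $3^d\nu/\nu_0$ points with coordinates in $[-1,2)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:min}(b)]
Assume that $E\le n^{-C_0}$ for a large constant $C_0$. Choose $h$ with $\|h-(1,0,\dots,0)\|_1\le1/2$ and a unit vector $x^0$ so that all entries of $V_{n_h}h$ and $V_mx^0$ have modulus at least $n^{-C}$. A random choice works, since the rows have norm at least $1$.

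Let $x$ range over a ball about $x^0$ of radius $n^{-C}$, small enough that all entries of $V_n\hat s$ have modulus at least $n^{-C}$. The $i$th entry is a fixed multiple of $\hat v_i\in F$. The elements of $F$ of modulus at least $a$ are all multiples of one power of two that exceeds $a\eps$. Hence the vectors $V_n\hat s$ lie in a lattice as in Lemma~\ref{lem:count}, with $\omega=n^{-C}\eps$.

Since $\|h*x\|\ge\|x\|/2$, the exact results fill an $m$-dimensional ellipsoid whose semi-axes are at least $n^{-C}$. Each is within $3E$ of its computed value. So $\hat s$ takes at least $(n^{-C}/E)^m$ values, and these span a space of dimension $d\ge m$. Any $d$ of them have volume at most $n^{Cn}E^{d-m}$, because they are bounded and lie within $3E$ of an $m$-dimensional subspace.

By \cite[Corollary 2]{FP}, every set $I$ of real points has $\Pi(I)\le e^{-(\kappa-o(1))|I|^2}$ as $|I|\to\infty$. By Lemma~\ref{lem:vol}, the matrix $V_n$ therefore multiplies $d$-dimensional volumes by at most
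\[
\sum_{|I|=d}\vol V_n[I]\le e^{-(\kappa-o(1))n^2}.
\]
Lemma~\ref{lem:count} gives $E^{-m}\le e^{-(\kappa-o(1))n^2}E^{d-m}\eps^{-d}$. Thus $(E/\eps)^d\ge e^{(\kappa-o(1))n^2}$, and $m\le d\le n$.
\end{proof}

\section{Lower bound for all integer schemes}\label{app:trade}

Put $N'=\lfloor N/2\rfloor$. For $1\le l\le N'$ define
\[
\varphi_l=\frac{\pi l}{N+1},\qquad y_l=\cos\varphi_l,\qquad w_l^0=\frac{1-y_l}{1+y_l}.
\]
For $l\ne l'$ define
\[
g_{ll'}=\log\frac{y_l+y_{l'}}{|y_l-y_{l'}|}=-\log\Bigl|\frac{w_l^0-w_{l'}^0}{1-w_l^0w_{l'}^0}\Bigr|.
\]
The $y_l$ are at distance at least $N^{-C}$ from each other and from $0$ and $1$. The same holds for the $w_l^0$.

\begin{lemma}\label{lem:energy}
For every partition of $\{1,\dots,N'\}$ into $k$ classes, the sum of $g_{ll'}$ over unordered pairs in a common class is at least $\kappa N^2/k-CN\log N$.
\end{lemma}

\begin{proof}
We first treat $k=1$. On $(0,\pi/2)^2$ put
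\[
g(\varphi,\varphi')=\log\frac{\cos\varphi+\cos\varphi'}{|\cos\varphi-\cos\varphi'|}=4\sum_{a\text{ odd}}\frac{\cos a\varphi\cos a\varphi'}a,
\]
and let $\Phi(\varphi')=\int_0^{\pi/2}g(\varphi,\varphi')\,d\varphi$. The series shows that $\Phi$ is bounded, that $\Phi'(\varphi)=-2\artanh\sin\varphi\le0$, and that $\int_0^{\pi/2}\Phi=4\sum_{a\text{ odd}}a^{-3}=2\pi^2\kappa$.

As a function of $\varphi$, the kernel $g$ is nonnegative, increases up to $\varphi'$ and then decreases. It is at most $C+2\log(1/|\varphi-\varphi'|)$. Comparing sums with integrals on each side of $\varphi_{l'}$ gives
\[
\sum_{l\ne l'}g_{ll'}\ge\frac{N+1}\pi\Phi(\varphi_{l'})-C\log N.
\]
Sum over $l'$ and use the monotonicity of $\Phi$. The total over ordered pairs is at least $2\kappa N^2-CN\log N$.

For general $k$, write $g_{ll'}=\psi(|\log y_l-\log y_{l'}|)$ with $\psi(u)=\log\coth(u/2)$. All these arguments exceed some $u_0=N^{-C}$. Replace $\psi$ on $[0,u_0]$ by its tangent at $u_0$. The new function is convex, decreases to zero, and is at most $C\log N$ at $0$. By P\'olya's criterion its even extension is positive definite. So $(g_{ll'})$ extends to a positive semidefinite matrix $\tilde g$ with diagonal at most $C\log N$. By convexity, the indicator vectors $\chi_c$ of the classes satisfy
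\[
\sum_c\chi_c^T\tilde g\chi_c\ge\frac1k\mathbf 1^T\tilde g\mathbf 1.
\]
Remove the diagonal terms and divide by two.
\end{proof}

\begin{lemma}\label{lem:disp}
Let $W$ be a complex square matrix with $\|W\|\le1$, and let $\mathcal C$ be a subspace of dimension $k$, where $1\le k\le N$. Suppose that $|w_l-w_l^0|\le N^{-C}$ for a sufficiently large $C$. If $\|q_l\|\le4N$ and $(\mathrm{Id}-w_lW)q_l\in\mathcal C$ for $1\le l\le N'$, then
\[
\vol(q_1,\dots,q_{N'})\le N^{CN}e^{-\kappa N^2/k}.
\]
\end{lemma}

\begin{proof}
The matrices $R_l=(\mathrm{Id}-w_lW)^{-1}$ have norm at most $N^C$. We claim that for $\|e\|\le1$ and any index set $I$,
\begin{equation}\label{eq:wedge}
\vol(R_le:l\in I)\le N^{C|I|}\prod_{l<l'\text{ in }I}\Bigl|\frac{w_l-w_{l'}}{1-\bar w_lw_{l'}}\Bigr|.
\end{equation}
Let $j$ be the first index in $I$ and put $\Theta=(W-\bar w_j\mathrm{Id})R_j$. This is a contraction, because
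\[
\|u-w_jWu\|^2-\|Wu-\bar w_ju\|^2=(1-|w_j|^2)(\|u\|^2-\|Wu\|^2)\ge0.
\]
For $l\ne j$, partial fractions show that $R_le$ differs from $\frac{w_l-w_j}{1-\bar w_jw_l}R_l\Theta e$ by a multiple of $R_je$. Subtract these multiples, bound the factor $R_je$ by its norm, and apply induction to $\Theta e$. This proves \eqref{eq:wedge}.

Let $e_1,\dots,e_k$ be an orthonormal basis of $\mathcal C$. Then $q_l=\sum_c\alpha_{lc}R_le_c$ with $|\alpha_{lc}|\le8N$. Expanding the exterior product of the $q_l$ gives $k^{N'}$ terms, one for each assignment of the indices to $k$ classes. The norm of each term is at most $(8N)^{N'}$ times the product of \eqref{eq:wedge} over the classes. Replacing the $w_l$ by the $w_l^0$ changes each quotient by a factor of at most $1+N^{-2}$. Lemma~\ref{lem:energy} finishes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:trade}(a)]
Consider a scheme with $R\le(1+\delta)N$ multiplications and error $\eta$. Put $\beta=N^{-C_0}$, where the constant $C_0$ is fixed in Step 2. We may assume that $\eta\le\beta$.

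\emph{Step 1: linear structure.}
We use only the kernels $(0,1,0)$ and $(-\frac12,0,\frac12)$. They act on $x$ as the identity and as a real skew-symmetric matrix $J$. The eigenvalues of $J$ are $\pm iy_l$, together with $0$ when $N$ is odd.

Let $D_0$ and $D_1$ be the diagonal matrices of the operands of these two kernels. By rescaling the columns of $A^T$, we arrange that $D_0^2+D_1^2=\mathrm{Id}$ and that the input operands $v(x)$ lie in $\eps\Z^R\cap[-1,1]^R$. If both kernel operands vanish in some position, we replace that column by zero and that entry of $D_0$ by $1$. With $M_j=A^TD_j$ we have
\begin{equation}\label{eq:approx}
\|M_0v(x)-x\|\le\eta,\qquad\|M_1v(x)-Jx\|\le\eta\qquad(\|x\|\le1).
\end{equation}
Let $\mathcal V$ be the set of these vectors $v(x)$, and let $\mathcal L$ be its span. The balls of radius $\eta$ about $M_0\mathcal V$ cover the unit ball, so $|\mathcal V|\ge\eta^{-N}$.

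Let the columns of $Q_0$ be the operands of the $N$ standard basis vectors, and put $Q_1=Q_0(M_0Q_0)^{-1}$. By \eqref{eq:approx},
\[
M_0Q_1=\mathrm{Id},\qquad\|Q_1\|\le4N,\qquad\|M_1Q_1-J\|\le4\sqrt N\eta.
\]
The singular value decomposition of $M_1$ on $\mathcal L\cap\ker M_0$ splits this space orthogonally as $Y\oplus Y'$. Here $\|M_1y\|\le\beta\|y\|$ on $Y$, the reverse inequality holds on $Y'$, and $M_1Y\perp M_1Y'$. The space $Y$ plays the role of the spare operands. Put
\[
k_2=\dim Y,\qquad k_1=R-N-k_2,\qquad k'=\dim Y'\le k_1.
\]
Let $P$ be the orthogonal projection onto $Y^\perp$, and put $Q=PQ_1$. Then $M_0Q=\mathrm{Id}$ and $M_1Q=J+O(N\beta)$.

\emph{Step 2: the volume of $Q$ is small.}
We now work over $\mathbb C$. The diagonal matrix $U=D_1+iD_0$ is unitary. Put
\[
M=A^T\bar U=M_1-iM_0,\qquad W=-PU^2.
\]
Then $\|W\|\le1$ and $MU^2=M_1+iM_0$. Since $M$ has norm at most $\beta$ on $Y$,
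\[
MQ=J-i\,\mathrm{Id}+O(N\beta),\qquad MWQ=-(J+i\,\mathrm{Id})+O(N\beta).
\]
The inverses of $J\pm i\,\mathrm{Id}$ have norm at most $N^C$. For large $C_0$, both $MQ$ and $MWQ$ are therefore invertible. In particular, $\mathcal C=Y^\perp\cap\ker M$ has dimension $k_1$.

The matrix $X=(MWQ)^{-1}MQ$ is within $N^C\beta$ of $(J+i\,\mathrm{Id})^{-1}(i\,\mathrm{Id}-J)$. The latter is normal. Its eigenvalues are simple, are separated by at least $N^{-C}$, and include the $w_l^0$. Hence $X$ has eigenvalues $w_l$ within $N^C\beta$ of $w_l^0$. The corresponding unit eigenvectors $z_l$ are within $N^C\beta$ of unit eigenvectors of $J$ for $iy_l$. None of the constants so far depends on $C_0$, which we now fix large enough for these estimates and for Lemma~\ref{lem:disp}.

The equation $Xz_l=w_lz_l$ says that $q_l=Qz_l$ satisfies $(\mathrm{Id}-w_lW)q_l\in\mathcal C$. As $q_l\ne0$ and $|w_l|<1$, this forces $k_1\ge1$. The vectors $z_l$ and $\bar z_l$, with a unit null vector of $J$ when $N$ is odd, are close to an orthonormal basis. Their determinant has modulus at least $2^{-N}$. Since $Q$ is real, Lemma~\ref{lem:disp} gives
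\begin{equation}\label{eq:volQ}
\vol Q\le2^N\cdot4N\cdot\vol(q_1,\dots,q_{N'})^2\le N^{CN}e^{-2\kappa N^2/k_1}.
\end{equation}

\emph{Step 3: counting.}
For $v\in\mathcal V$, the vector $v-Q_1M_0v$ lies in $Y\oplus Y'$ and has norm at most $CN$. By \eqref{eq:approx}, its image under $M_1$ has norm at most $10\sqrt N\eta$. Its component in $Y'$ therefore has norm at most $10\sqrt N\eta/\beta$. Since $Q_1-Q$ has its range in $Y$, we can write
\[
v=Qa+y+y',\qquad\|a\|\le2,\qquad y\in Y,\ \|y\|\le CN,\qquad y'\in Y',\ \|y'\|\le N^C\eta.
\]
The space $\mathcal L$ has dimension $d=N+k_2+k'\le2N$. So any $d$ elements of $\mathcal V$ have volume at most $N^{CN}\eta^{k'}\vol Q$. Lemma~\ref{lem:count} and \eqref{eq:volQ} give
\[
\eta^{-N}\le|\mathcal V|\le N^{CN}\eta^{k'}\eps^{-N-k_2-k'}e^{-2\kappa N^2/k_1}.
\]
Take logarithms and use $0\le k'\le k_1$:
\[
\log\frac\eta\eps\ge\frac{2\kappa N^2}{k_1(N+k_1)}-\frac{k_2}N\tau-C\log N\ge\frac{2\kappa N}{k_1}-\frac{k_2}N\tau-C\log N.
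\]
With $\delta_1=k_1/N$ we have $0<\delta_1\le\delta$ and $k_2/N\le\delta-\delta_1$. The right side is therefore at least $\Lambda-C\log N$.
\end{proof}

\begin{thebibliography}{99}

\bibitem{Alam} S. A. Alam, A. Anderson, B. Barabasz and D. Gregg, \emph{Winograd convolution for deep neural networks: efficient point selection}, arXiv:2201.10369, 2022.

\bibitem{Babai} L. Babai, \emph{On Lov\'asz' lattice reduction and the nearest lattice point problem}, Combinatorica 6 (1986), 1--13.

\bibitem{Ban} W. Banaszczyk, \emph{New bounds in some transference theorems in the geometry of numbers}, Math. Ann. 296 (1993), 625--635.

\bibitem{BASG} B. Barabasz, A. Anderson, K. M. Soodhalter and D. Gregg, \emph{Error analysis and improving the accuracy of Winograd convolution for deep neural networks}, arXiv:1803.10986, 2018.

\bibitem{BG} B. Barabasz and D. Gregg, \emph{Winograd convolution for DNNs: beyond linear polynomials}, arXiv:1905.05233, 2019.

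\bibitem{Beck} B. Beckermann, \emph{The condition number of real Vandermonde, Krylov and positive definite Hankel matrices}, Numer. Math. 85 (2000), 553--577.

\bibitem{BT} B. Beckermann and A. Townsend, \emph{On the singular values of matrices with displacement structure}, SIAM J. Matrix Anal. Appl. 38 (2017), 1227--1248.

\bibitem{BPY} J. J. Benedetto, A. M. Powell and \"O. Y{\i}lmaz, \emph{Sigma-Delta quantization and finite frames}, IEEE Trans. Inform. Theory 52 (2006), 1990--2005.

\bibitem{CG} E. Chou and C. S. G\"unt\"urk, \emph{Distributed noise-shaping quantization: I. Beta duals of finite frames and near-optimal quantization of random measurements}, Constr. Approx. 44 (2016), 1--22.

\bibitem{DL} Z. Dai and L.-H. Lim, \emph{Numerical stability and tensor nuclear norm}, arXiv:2207.08769, 2022.

\bibitem{FP} P. Fili and C. Petsche, \emph{Energy integrals over local fields and global height bounds}, Int. Math. Res. Not. (2015); arXiv:1306.3544.

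\bibitem{SFC} L. He, Y. Zhao, R. Gao, Y. Du and L. Du, \emph{SFC: achieve accurate fast convolution under low-precision arithmetic}, arXiv:2407.02913, 2024.

\bibitem{JS} C. Ju and E. Solomonik, \emph{Derivation and analysis of fast bilinear algorithms for convolution}, SIAM Rev. 62 (2020); arXiv:1910.13367.

\bibitem{LG} A. Lavin and S. Gray, \emph{Fast algorithms for convolutional neural networks}, Proc. CVPR, 2016.

\bibitem{Liu} M. Liu, \emph{Precision complexity of algebraic computation: from border rank to quantization and dropout}, arXiv:2612.21447, 2026.

\bibitem{LM} Z.-G. Liu and M. Mattina, \emph{Efficient residue number system based Winograd convolution}, arXiv:2007.12216, 2020.

\bibitem{Lohia} J. Lohia, \emph{NOVA: discovering well-conditioned Winograd transforms through numerical optimization of Vandermonde arithmetic}, arXiv:2512.18453, 2025.

\bibitem{MB} L. Meng and J. Brothers, \emph{Efficient Winograd convolution via integer arithmetic}, arXiv:1901.01965, 2019.

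\bibitem{OE} O. Ordentlich and U. Erez, \emph{Integer-forcing source coding}, IEEE Trans. Inform. Theory 63 (2017), 1253--1269.

\bibitem{OP} O. Ordentlich and Y. Polyanskiy, \emph{High-rate quantized matrix multiplication II}, arXiv:2605.13768, 2026.

\bibitem{Win} S. Winograd, \emph{Arithmetic Complexity of Computations}, SIAM, 1980.

\end{thebibliography}

\end{document}
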